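\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{On the Regret of Online Coded Caching:\\ A Fourth-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit coded caching with requests drawn from an unknown popularity distribution. Nayak, Shah and Karamchandani showed that caching the empirically popular files has constant regret against an oracle that knows the distribution. Their bound is the minimum of two expressions, one derived from Chernoff bounds and the other from the Dvoretzky--Kiefer--Wolfowitz inequality with its sharp constant. We replace both arguments by one fourth-moment calculation and Markov's inequality. The proof takes a few lines and improves both expressions. It also bounds the switching cost.
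\end{abstract}

\section{Introduction}
A network can relieve its peak load by storing content near its users in advance. Maddah-Ali and Niesen \cite{MN14,MN15} showed that the savings grow when the server sends coded messages that are useful to several users at once. Their schemes were later adapted to files of unequal popularity \cite{NM17,HKD17,ZLW18}. In particular, with $K$ users and caches that hold $M$ files each, Zhang, Lin and Wang \cite{ZLW18} obtain an order-optimal rate by caching the files of popularity at least $1/(KM)$.

When the popularities are unknown, one can apply this rule to the observed request frequencies. The main theorem of Nayak, Shah and Karamchandani \cite[Theorem~1]{NSK24} bounds the regret of that policy, after the first slot, by the smaller of two constants $A$ and $B$. Neither constant dominates the other, and each has its own proof. The bound $A$ comes from multiplicative Chernoff bounds for the two tails, a union bound, and one geometric series per file. The bound $B$ comes from \cite[Lemma~2]{Bura22}, which rests on the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW56} with Massart's sharp constant \cite{Massart90}. Reeve \cite{Reeve24} has since shortened the proof of that inequality, but this affects only the argument for $B$.

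We prove a single bound that implies both. After $n$ requests, the error in the empirical frequency of a file of popularity $p_i$ has fourth moment at most $p_i/n^2$. This is summable over files because $\sum_i p_i=1$, and over time because it decays as $n^{-2}$. No exponential tail bound is needed, and popular and unpopular files are treated alike.

Constant regret for a single cache was established by Bura et al.\ \cite{Bura22}, and we follow them and \cite{NSK24} in reducing regret to the number of slots in which the wrong files are cached. Later work on online coded caching treats adversarial requests \cite{NRK24} and ranking-based policies \cite{BSB26}; we know of no other proof of the theorem considered here. The probabilistic ideas we use are not new. The fourth-moment expansion is the one in Cantelli's proof of the strong law of large numbers \cite{Cantelli17}. Kontorovich and Painsky \cite[proof of Theorem~1]{KP24} control the largest error of an empirical distribution by summing even moments over the alphabet and applying Markov's inequality. Our contribution is to observe that the fourth moment alone gives the whole regret theorem, with better constants.

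Section~\ref{sec:model} fixes the model. Section~\ref{sec:regret} proves the regret bound and deduces a bound on the switching cost, and Section~\ref{sec:concl} concludes. The appendix recalls the underlying caching scheme.

\section{System Model}\label{sec:model}
We use the model of \cite{NSK24}. A server holds $N$ files of $F$ bits each, indexed by $[N]=\{1,\dots,N\}$, and broadcasts without error to $K$ users. Every user can store $MF$ bits, where $0<M\le N$. A slot $t$ begins with a \emph{placement} phase, in which the caches are filled. In the \emph{delivery} phase that follows, user $k$ asks for file $r_k^t$, and the server sends a message from which each user, with the help of its cache, recovers its file. The requests are i.i.d.\ over users and slots, with an unknown distribution $\mathbf p=(p_1,\dots,p_N)$. The \emph{rate} in a slot is the message length divided by $F$, taken in the limit of large $F$ as in \cite{MN15}.

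The policies below choose a set $C\subseteq[N]$ and run decentralized coded caching \cite{MN15} on it. Let $K_C$ be the resulting expected rate. We need two standard properties of the scheme, which are also used in \cite{NSK24} and are checked in the appendix:
\begin{equation}\label{eq:rates}
K_C\le K\ \text{ for every } C,\qquad K_{[N]}\le \frac NM-1 .
\end{equation}

The \emph{oracle} knows $\mathbf p$ and always chooses
\[
C^\star=\Big\{i: p_i\ge \frac1{KM}\Big\}.
\]
Its expected rate is $K_o=K_{C^\star}$. An online policy $\pi$ chooses its set $C^t$ from the requests made before slot $t$. These are independent of the current requests and of the random choice of stored bits, so the expected rate of $\pi$ in slot $t$ is $\E[K_{C^t}]$. Its \emph{regret} over $T$ slots is therefore
\begin{equation}\label{eq:regret}
R_\pi(T)=\sum_{t=1}^T \E[K_{C^t}-K_o].
\end{equation}

Finally, put $\Delta_i=|p_i-\frac1{KM}|$ and $\Delta=\min_i\Delta_i$. We assume $\Delta>0$, since otherwise the bound of \cite{NSK24} is vacuous.

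\section{Online Scheme and Achievable Regret}\label{sec:regret}
The policy $\mathcal P$ of \cite{NSK24} starts with $C^1=[N]$. In each slot $t\ge2$ it does the following.
\begin{itemize}
\item It computes the fraction $\hat p_i^t$ of the $(t-1)K$ earlier requests that were for file $i$.
\item It chooses $C^t=\{i:\hat p_i^t\ge 1/(KM)\}$.
\end{itemize}

\begin{theorem}\label{thm:main}
For every horizon $T\ge1$,
\[
R_{\mathcal P}(T)\le \frac{2(K-K_o)}{K\Delta^2}+\frac NM-1-K_o .
\]
\end{theorem}

Theorem~1 of \cite{NSK24} is this statement with the first term replaced by $\min\{A,B\}$, where
\[
A=\frac{(2+\sum_i\Delta_i)(K-K_o)}{K\Delta^2},\qquad
B=\frac{4(K-K_o)}{K\Delta^2}.
\]
It follows at once, since $K_o\le K$ and $2\le\min\{2+\sum_i\Delta_i,\,4\}$.

\begin{proof}
\emph{1) Bounding the fourth moment.}
Fix $t\ge2$ and a file $i$, and let $n=(t-1)K$. Then $n(\hat p_i^t-p_i)=Y_1+\dots+Y_n$, where the $Y_j$ are independent centered Bernoulli$(p_i)$ variables with variance $v=p_i(1-p_i)$. When the fourth power of this sum is expanded, any term in which some $Y_j$ appears exactly once has mean zero. Hence
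\begin{align}
\E[(Y_1+\dots+Y_n)^4]&=n\,\E[Y_1^4]+3n(n-1)v^2\nonumber\\
&\le nv+n(n-1)v\ \le\ n^2p_i,\label{eq:moment}
\end{align}
where we used $Y_1^4\le Y_1^2$ and $3v\le 3/4<1$. Dividing by $n^4$ and summing over the files gives
\[
\E\Big[\sum_{i=1}^N(\hat p_i^t-p_i)^4\Big]\le\frac1{n^2}.
\]

\emph{2) Counting the wrong slots.}
If $C^t\ne C^\star$, then for some $i$ the threshold $1/(KM)$ lies between $p_i$ and $\hat p_i^t$, endpoints included, and so $|\hat p_i^t-p_i|\ge\Delta_i\ge\Delta$. With $\tau=1/(K\Delta^2)$, Markov's inequality yields
\[
\Prob(C^t\ne C^\star)\le\frac1{n^2\Delta^4}=\frac{\tau^2}{(t-1)^2}.
\]
This probability is also at most $1$. Since $\min\{1,\tau^2/x^2\}$ is nonincreasing for $x>0$,
\begin{equation}\label{eq:count}
\sum_{t\ge2}\Prob(C^t\ne C^\star)\le\int_0^\infty\min\Big\{1,\frac{\tau^2}{x^2}\Big\}\,dx=2\tau .
\end{equation}
By \eqref{eq:rates}, the first slot contributes at most $N/M-1-K_o$ to \eqref{eq:regret}. A later slot contributes nothing if $C^t=C^\star$, and at most $K-K_o$ otherwise. By \eqref{eq:count}, the later slots together contribute at most $2\tau(K-K_o)$.
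\end{proof}

The same proof can account for the individual gaps. If $C^t\ne C^\star$, then $\sum_i(\hat p_i^t-p_i)^4/\Delta_i^4\ge1$, and by \eqref{eq:moment} this sum has mean at most $n^{-2}\sum_i p_i/\Delta_i^4$. Thus $1/\Delta^2$ may be replaced, in $\tau$ and in Theorem~\ref{thm:main}, by
\[
\Big(\sum_{i=1}^N\frac{p_i}{\Delta_i^4}\Big)^{1/2}\le\frac1{\Delta^2}.
\]

\subsection{Switching cost}
After the initial placement, the caches need an update only when the chosen set changes. Let $S(T)$ be the expected number of slots $2\le t\le T$ with $C^t\ne C^{t-1}$.

\begin{corollary}
The policy $\mathcal P$ satisfies $S(T)\le 1+4/(K\Delta^2)$ for every $T$.
\end{corollary}

\begin{proof}
Slot $2$ accounts for at most one update. An update in a slot $t\ge3$ requires $C^t\ne C^\star$ or $C^{t-1}\ne C^\star$. Apply \eqref{eq:count} to each of these two events.
\end{proof}

The switching bound in \cite[Theorem~2]{NSK24} has one term for each file. The corollary has no sum over the library, but we do not claim that it is smaller on every instance.

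\section{Conclusions and Future Work}\label{sec:concl}
Both halves of the constant-regret theorem for online coded caching follow from one fourth-moment estimate. The caching scheme enters only through \eqref{eq:rates}. Like the original proof, ours charges every wrong slot the worst-case cost $K-K_o$, even if only one file near the threshold is misplaced. It would be interesting to find an equally short analysis that charges each error its true cost.

\section{Appendix}
\subsection{Placement and Delivery Scheme}
For completeness, we recall the scheme of \cite{MN15,ZLW18} for a chosen set $C$ and check \eqref{eq:rates}. None of this material is new.

\subsubsection{Placement}
If $|C|\ge M$, each user independently stores a uniformly random fraction $M/|C|$ of the bits of every file in $C$. If $|C|<M$, each user stores the files of $C$ in full and spreads its remaining memory over the other files in the same random way.

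\subsubsection{Delivery}
A user whose requested file was allotted no memory receives it in full. Let $U$ be the set of the other users. For $k\in J\subseteq U$, let $V_{k,J}$ consist of the bits of the file requested by $k$ that are stored, among the users in $U$, by exactly those in $J\setminus\{k\}$. For every nonempty $J\subseteq U$, the server sends $\bigoplus_{k\in J}V_{k,J}$, padding the shorter strings with zeros. Each user in $J$ knows all the summands but its own, and so recovers that one.

\subsubsection{Rates}
An XOR is no longer than its summands put together, and for fixed $k$ the strings $V_{k,J}$ are disjoint parts of one file. So at most $F$ bits are sent per user, and $K_C\le K$.

For $C=[N]$, put $q=M/N$. If $|J|=j$, the law of large numbers gives $|V_{k,J}|/F\to q^{j-1}(1-q)^{K-j+1}$ as $F\to\infty$. Therefore, as computed in \cite{MN15},
\begin{align*}
K_{[N]}&=\sum_{j=1}^K\binom Kj q^{j-1}(1-q)^{K-j+1}\\
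&=\frac{1-q}{q}\big(1-(1-q)^K\big)\le\frac NM-1 .
\end{align*}

\end{document}
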